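# Turning Observational Records into a Randomized Trial: Rates, up to Logarithms, for Lasso, Tree and Shallow-Network Nuisance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual prediction methods are usually compared with an oracle that sees potential outcomes, one learner and one loss at a time. We ask how much of the oracle's *data* can be produced. Given $n$ observational records with runtime features $V$, training-only confounders $Z$, and binary treatment and outcome, how many independent draws of $(V,Y^a)$ can be simulated to within a small total variation distance?

We assume ignorability and positivity, allow any covariate law on $[-1,1]^d$, and require $V$ to contain a real coordinate. One specified nuisance function is bounded away from 0 and 1 and lies in a fixed-radius $\ell_1$ ball over a dictionary. The other is otherwise unrestricted. Up to logarithmic factors, the answer is $n/\sqrt{\min(d,n)}$ for linear models and $n/\sqrt{\min(d^K,n)}$ for ensembles of trees of fixed depth $K<d$, when $d$ is at most polynomial in $n$. For shallow ReLU networks in fixed dimension it is $n^{\min\{1,\,1/2+3/(2d)\}}$. Placing both nuisances in the class does not improve these rates.

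The rates follow from an upper bound for dictionary classes and a lower bound for symmetric convex classes. The results are information-theoretic, and we do not claim an efficient algorithm.

## 1 Introduction

A risk assessment tool is meant to report what would happen under a proposed decision. The ideal training set would come from a trial that assigned this decision at random. Agencies usually have only records of past decisions, often made with information that the tool may not use. Coston, Kennedy and Chouldechova [1] call this *runtime confounding*. They bound the squared error of a doubly-robust (DR) learner by that of an oracle plus a product of nuisance errors, provided that the second-stage regression is stable.

That guarantee concerns one estimate. An agency holding trial data would also select variables, tune classifiers, set thresholds and run audits, mostly with software that expects independent records with binary labels. The general form of the oracle comparison is therefore this: *how large a trial can the observational records replace for all purposes at once?*

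We answer this question for three standard nuisance classes: $\ell_1$-constrained linear models, tree ensembles and shallow networks. The answer is not determined by how fast the nuisances can be estimated. For linear models with $\sqrt n\le d\le n$, the minimax squared regression error stays at $n^{-1/2}$ up to logarithms [2]. Over the same range the replaceable trial shrinks from $n^{3/4}$ to $n^{1/2}$.

**Contributions:** We (1) formalize trial emulation [§2]; (2) construct an emulator for $\ell_1$ balls over a dictionary that models only one nuisance [§3]; (3) prove a lower bound for symmetric convex classes and, under an additional geometric condition, extend it to emulators that may distort the law of $V$ [§4]; and (4) show that the bounds agree up to logarithms in the three settings above [§5]. Proofs are in the appendix.

### 1.1 Related work

Oracle inequalities for pseudo-outcome regression appear in [1, 3, 4]. Minimax rates are known for conditional effects under smoothness [5, 6] and for scalar targets with black-box learners [7]. Conformal prediction under runtime confounding is studied in [8]. Each of these works fixes a target and a criterion. Doubly robust generative methods [9, 10] control the distance between a fitted law and the counterfactual law. We control the joint law of a whole data set, which can be accurate even when no fitted law is.

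Our criterion is Le Cam's deficiency [11]. The closest earlier work is on asymptotic equivalence for regression under smoothness assumptions [12, 13], and on sample amplification [14], which enlarges a sample from the *same* distribution. We know of no earlier determination of the rates studied here.

The upper bound borrows several devices. Adding complementary Gaussian noise is classical in the comparison of linear experiments [15]. Our conversion of coins to Gaussians is related to rejection kernels [16]. Our pilot combines the Dantzig selector [17], balancing weights [18] and Maurey's sampling argument [19]. The parameter $\Gamma_n$ below is the factorization norm $\gamma_2$ [20].

The lower bound starts from mixture arguments for causal functionals [21, 22] and sparse detection [23]. Those arguments show that two data laws are close. We need in addition to describe the posterior well enough to rule out every way of selecting and relabelling records. The network calculations adapt methods from geometric discrepancy [24, 25], and related width bounds are in [26].

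## 2 Problem setting

We observe $n$ iid copies of $(V,Z,A,Y)\sim P$. The covariates are $X=(V,Z)\in[-1,1]^d$, with $d=d_V+d_Z$ and $d_V,d_Z\ge1$. Treatment and outcome are binary, and we code the decision of interest as $a=1$. As in [1], let
$$\pi(x)=\mathbb P(A=1\mid X=x),\qquad \mu(x)=\mathbb E[Y^1\mid X=x],\qquad \nu(v)=\mathbb E[Y^1\mid V=v].$$

**Condition 2.1 (Identification).** $Y^1\perp A\mid X$; $Y=Y^1$ when $A=1$; and $\pi\ge\epsilon$, for a fixed $\epsilon\in(0,1/2)$.

Let $Q_P$ be the law of $(V,Y^1)$. This is the law of a record in the treated arm of a randomized trial.

**Definition 2.1 (Emulation).** An *emulator* $\mathsf E$ is a randomized map from the $n$ records to $m$ pairs $(v,y)$. For a model $\mathcal P$, put
$$\delta(n,m;\mathcal P)=\inf_{\mathsf E}\sup_{P\in\mathcal P}\mathrm{TV}\big(\mathsf E P^{\otimes n},\,Q_P^{\otimes m}\big).$$
The *replaceable trial size* $m^*(\mathcal P)$ is the largest $m\le n$ with $\delta(n,m;\mathcal P)\le1/4$.

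**Nuisance models.** Let $\mathcal H$ be a symmetric convex class of functions bounded by 1. The main case is the convex hull of $\pm\mathcal D$ for a dictionary $\mathcal D$. Fix $R>0$ and set
$$\mathcal F=\{f\in\tfrac12+R\mathcal H:\ \epsilon\le f\le1-\epsilon\}.$$
Among laws satisfying Condition 2.1, $\mathcal P_\pi$ requires $\pi\in\mathcal F$ and $\mathcal P_\mu$ requires $\mu\in\mathcal F$. Neither restricts the law of $X$. Both $\mathcal H$ and $d$ may depend on $n$.

**Miscellaneous notation.** We take $n\ge3$ and write $\ell=\log n$. Constants in $\lesssim$ may depend on $\epsilon$ and $R$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices; $\|\cdot\|_F$ is the Frobenius norm. Choices made from the observed covariates are taken to be measurable.

## 3 Emulation methods

### 3.1 Standard practice: keep the treated records

Treatment-conditional regression uses the records with $A=1$. If $Y^1\perp A\mid V$, their labels have the correct conditional law, and the law of $V$ is distorted by a factor of at most $1/\epsilon$. Under runtime confounding the labels themselves are biased.

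### 3.2 A simple proposal: fit and sample

One can fit $\hat\mu\in[\epsilon,1-\epsilon]$ on half of the data and draw labels from $\hat\mu$ at $m$ of the remaining covariates. By Pinsker's inequality, the total variation error is at most a constant times
$$\big(m\,\mathbb E\|\hat\mu-\mu\|_{L_2(P)}^2\big)^{1/2}.$$
This certifies a trial whose size is the reciprocal of the regression error.

### 3.3 Our main proposal: transfer the residuals

A trial label is itself noisy, so there is no need to remove all noise from the training labels. We move that noise to new records by kernel ridge regression and add just enough fresh noise to make the results nearly independent. A pilot fit is trained to correct the part of the signal that the kernel fails to move. Two parameters govern the construction.

**Definition 3.1.** Let $\Gamma_n$ be the least $\Gamma$ with the following property. For any $x_1,\dots,x_n$ there is a matrix $\Phi$, with rows $\phi_i$ of norm at most 1, such that every vector $(g(x_i))_{i\le n}$ with $g\in\mathcal H$ equals $\Phi u$ for some $\|u\|\le\Gamma$.

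Let $h_n\ge\ell$ be such that the restriction of $\mathcal H$ to any $n$ points is a polytope with at most $e^{h_n}$ vertices.

Write $f$ for the modelled nuisance, and define labels $L_i$ and a target probability $\vartheta$ as follows.

- If $f=\pi$, then $L_i=A_i$ is always available, and $\vartheta(p)=\epsilon/(2p)$.
- If $f=\mu$, then $L_i=Y_i^1$ is available when $A_i=1$, and $\vartheta(p)=p$.

Let $\varrho=\mathrm{probit}\circ\vartheta$, $\sigma^2=32\ell$, and $\lambda=C_0\ell^2$ for a large constant $C_0$.

> **Algorithm 1 (Residual transfer).**
>
> *Split.* Assign each record independently to one of three equally likely folds. Let $S_0$ and $S$ be the records with available labels in the first and second folds. Form $T$ by keeping each record of the third fold with probability $q=48m/(\epsilon n)$. Compute $\Phi$ from all $n$ covariates.
>
> *Stage 1.* On $S_0$, fit the pilot $\hat f\in\mathcal F$ of Lemma A.1.
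>
> *Stage 2.* For $i\in S$, convert $L_i-\hat f_i$ into the nearly Gaussian variable $G_i$ of Lemma A.2.
>
> *Stage 3.* Put $W=\Phi_T(\Phi_S^\top\Phi_S+\lambda I)^{-1}\Phi_S^\top$ and $B=\sigma\,\mathrm{diag}(\varrho'(\hat f_T))\,W$. With $\zeta\sim N(0,I)$, compute
> $$U=\varrho(\hat f_T)+BG+(I-BB^\top)^{1/2}\zeta,\qquad C_j=\mathbb I\{U_j>0\}.$$
>
> *Output.* If $f=\mu$, list $(V_j,C_j)$ for $j\in T$. If $f=\pi$, list $(V_j,Y_j)$ for those $j\in T$ with $A_jC_j=1$. Return the first $m$ pairs. If a step is undefined, return anything.

**Theorem 3.1.** Let $D_n=\Gamma_n\sqrt{h_n}\,\ell+h_n\ell^2$. For $\mathcal P=\mathcal P_\pi$ and for $\mathcal P=\mathcal P_\mu$,
$$\delta(n,m;\mathcal P)\le C\sqrt{mD_n/n}+e^{-3m}.$$
Hence $m^*(\mathcal P)\ge\lfloor cn/D_n\rfloor$. The constants $C,c>0$ depend only on $\epsilon$ and $R$.

The essential feature is the first power of $\Gamma_n$. The usual bound on the squared ridge bias is of order $\lambda\Gamma_n^2$. The pilot reduces it to $\Gamma_n\sqrt{\lambda h_n}$.

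Under $\mathcal P_\pi$ the algorithm selects genuine records without looking at their outcomes, so that case holds for outcomes of any type. In both cases $Z$ may be released along with $V$.

**Corollary 3.1.** Suppose that a procedure run on $m$ trial records satisfies some guarantee with probability at least $1-\alpha$. Run on the output of Algorithm 1, under the corresponding model, it satisfies the same guarantee with probability at least $1-\alpha-C\sqrt{mD_n/n}-e^{-3m}$.

This is immediate from the definition of total variation. It needs no stability of the procedure and applies to any loss, test or confidence statement.

## 4 Lower bounds

The obstruction is a set of points on which the class contains a nearly uncorrelated random function. Only second moments are involved, as with the statistical query dimension [27]. The points need not be shattered.

**Definition 4.1.** A *$(k,t)$-configuration* consists of points $x_0,\dots,x_k$ and a random $H\in\mathcal H$ such that $H(x_0)=0$, $H$ is continuous in the first coordinate at $x_1,\dots,x_k$, and
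$$t^2I\preceq\big(\mathbb E[H(x_i)H(x_j)]\big)_{i,j=1}^k\preceq2t^2I.$$
Let $\Lambda_n$ be the supremum of $t\sqrt k$ over configurations with $k\le n$.

**Theorem 4.1.** If $m\le n$ and $m\Lambda_n/(n\ell^2)\to\infty$, then $\delta(n,m;\mathcal P_\pi\cap\mathcal P_\mu)\to1$. In particular,
$$m^*(\mathcal P_\pi\cap\mathcal P_\mu)=O(n\ell^2/\Lambda_n).$$

In the laws used for this theorem $V$ determines $Z$, and the difficulty is to get the labels and the law of $V$ right together. A user interested in prediction might accept a distorted law of $V$.

For fixed $\beta\ge1$, let $\mathcal Q_\beta(P)$ contain the laws with regression function $\nu$ whose $V$-marginal has density in $[1/\beta,\beta]$ relative to the true one. Define $\delta_\beta$ and $m^*_\beta$ as before, using the distance to the set $\{Q^{\otimes m}:Q\in\mathcal Q_\beta(P)\}$.

Without runtime confounding, §3.1 solves this relaxed problem with $m\asymp n$ and $\beta=1/\epsilon$. With runtime confounding, the lower bound returns.

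Call a configuration with $x_j=(v_j,z_j)$ *anchored* if there are a value $z^\circ$, a function $f^\circ$ and a fixed $r>0$ such that $f^\circ+r\mathcal H\subseteq\mathcal F$ and, for all $j\ge1$ and all $v$ near $v_j$,
$$H(v,z^\circ)=0,\qquad f^\circ(v,z^\circ)=\tfrac1{20},\qquad f^\circ(v,z_j)=\tfrac12 .$$
Thus $z^\circ$ marks a low-risk group that cannot be seen at runtime. Define $\Lambda_n^\circ$ like $\Lambda_n$, using anchored configurations.

**Theorem 4.2.** If $m\le n$ and $m\Lambda^\circ_n/(n\ell^2)\to\infty$, then $\delta_\beta(n,m;\mathcal P_\pi\cap\mathcal P_\mu)\to1$ for every fixed $\beta$.

## 5 Rates in three common settings

Let $\mathcal H$ be the convex hull of $\pm\mathcal D$ for one of the following dictionaries.

- **(a) Lasso.** The coordinate functions, with $d$ at most polynomial in $n$.
- **(b) Tree ensembles.** Axis-aligned decision trees of depth at most $K$ with leaf values $\pm1$. Here $K<d$ is fixed and $d$ is at most polynomial in $n$.
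- **(c) Shallow networks.** The functions $(w^\top x+b)_+$ with $\|w\|_1+|b|\le1$, with $d$ fixed.

**Corollary 5.1.** For each of $\mathcal P_\pi$, $\mathcal P_\mu$ and $\mathcal P_\pi\cap\mathcal P_\mu$, and up to fixed powers of $\log n$, the replaceable trial size is as follows.

| Nuisance class | $m^*$ |
|---|---|
| (a) Lasso | $n/\sqrt{\min(d,n)}$ |
| (b) Tree ensembles | $n/\sqrt{\min(d^K,n)}$ |
| (c) Shallow networks | $n^{\min\{1,\ \frac12+\frac3{2d}\}}$ |

The same rates hold for $m^*_\beta$ if $\epsilon<1/20$ and $R\ge1$. For that statement, (a) and (b) also require $d_Z\gtrsim d$ and $d_Z>K$, with $K=1$ in (a).

For networks, the minimax squared regression error is $n^{-(d+3)/(2d+3)}$ up to logarithms [28]. The replaceable trial is therefore polynomially larger than what §3.2 certifies. It has nearly full size exactly when $d\le3$.

Modelling the second nuisance gains at most logarithmic factors. When both nuisances lie in one of these classes, DR estimation of a counterfactual mean has nearly the root-$n$ rate [29]. Nevertheless, for lasso models with $d\ge n$, the data replace a trial of only about $\sqrt n$ records.

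## 6 Conclusion

We determined, up to logarithms, how large a randomized trial observational data can replace under three widely used nuisance models. Below that size, guarantees for any learner transfer from the trial. Above it, no emulator is accurate uniformly over the model.

The general bounds match when $h_n$ and $\Gamma_n/\Lambda_n$ are polylogarithmic. We have not characterized $m^*$ for every convex class. Our pilot checks a very large family of constraints, and an efficient version remains open. The lower bounds use the freedom in the covariate law, and they do not say that any particular prediction task is harder than its oracle version.

## A Proofs and derivations

Besides scalar concentration inequalities, we use three published results.

- **Zamir–Feder [30].** If $\xi$ has independent coordinates with finite differential entropies and $O$ has orthonormal rows, then $\mathrm h(O\xi)\ge\sum_j\|O_{\cdot j}\|^2\,\mathrm h(\xi_j)$. If the coordinates are centered with finite variances, adding second moments gives
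$$\mathrm{KL}\big(O\xi\,\|\,N(0,I)\big)\le\sum_j\|O_{\cdot j}\|^2\,\mathrm{KL}\big(\xi_j\,\|\,N(0,1)\big).\tag{1}$$
- **Matrix Bernstein [31].** Consider a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $b$, whose variance has norm at most $s^2$. With probability at least $1-1/n$ its norm is $\lesssim s\sqrt\ell+b\ell$.
- **Hypercontractivity [32].** For independent uniform signs and $p\ge2$, $\|\sum_Ic_I\prod_{i\in I}s_i\|_{L_p}^2\le\sum_I(p-1)^{|I|}c_I^2$.

### A.1 Proof of Theorem 3.1 (error of residual transfer)

Condition on the covariates and identify functions with vectors in $\mathbb R^n$. We may take $\phi_i\in\mathbb R^n$. Write $\Gamma=\Gamma_n$, $h=h_n$ and $\Delta=f-\hat f$. Let $\mathcal G$ be the vertex set of $\mathcal H$.

Records enter $S_0$ independently, with probabilities $p_i\in[\epsilon/3,1/3]$ that may be unknown. The same is true of $S$. By ignorability, the labels are independent of these memberships. We may assume $q\le c/\ell$ for a small constant $c$, since otherwise the theorem is trivial for large $C$.

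**Lemma A.1 (Pilot).** There is an $\hat f\in\mathcal F$, computed from the covariates and the labels in $S_0$, such that with probability $1-O(1/n)$:

1. $\sum_{i\le n}\Delta_i^4\lesssim h\ell^2$;
2. $\Delta=\Phi u+e$ with $\lambda\|u\|^2+\|e\|^2\lesssim\Gamma\sqrt{\lambda h}$.

*Proof.* We give two families of constraints that $f$ satisfies with probability $1-O(1/n)$. The pilot is any member of $\mathcal F$ satisfying both. Note that $\Delta\in2R\mathcal H$.

*First family.* Take a dyadic $t\in[n^{-1/4}/2,1]$. By sampling vertices and applying Hoeffding's inequality, each element of $2R\mathcal H$ is within $t/4$ in sup norm of an average $w$ of $O(\ell/t^2)$ elements of $2R\mathcal G$.

Let $\mathcal E_t$ be the family of sets $\{i:w_i>3t/4\}$ over all such averages. Then $\log|\mathcal E_t|\lesssim h\ell/t^2$. For every $a\in2R\mathcal H$, some $E\in\mathcal E_t$ satisfies $\{a>t\}\subseteq E\subseteq\{a>t/2\}$.

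Put $H_t=Ch\ell/t^2$. Hoeffding's inequality and a union bound give, simultaneously for all $t$ and $E\in\mathcal E_t$,
$$\Big|\sum_{i\in E\cap S_0}(L_i-f_i)\Big|\le\sqrt{|E|H_t},\qquad |E\cap S_0|\ge\frac\epsilon3|E|-\sqrt{|E|H_t}.$$
Require $\hat f$ to satisfy the first inequality in place of $f$. For the set $E$ attached to $\Delta$ or $-\Delta$, we get $(t/2)|E\cap S_0|\le2\sqrt{|E|H_t}$. The second inequality then gives $|E|\lesssim H_t/t^2$. Thus
$$\#\{i:|\Delta_i|>t\}\lesssim h\ell/t^4 .$$
Summing over the $O(\ell)$ scales proves the first claim.

*Second family.* Let $\Xi=\lambda(\Phi\Phi^\top+\lambda I)^{-1}$, so that
$$a^\top\Xi a=\min_u\big\{\|a-\Phi u\|^2+\lambda\|u\|^2\big\}.$$
Since $0\preceq\Xi\preceq I$, each $g\in\mathcal G$ has $\|\Xi g\|^2\le g^\top\Xi g\le\lambda\Gamma^2$.

Put $b=C\Gamma\sqrt{\lambda h}$. For each $g\in\mathcal G$, and without using the labels, choose a vector $\tau_g$ supported on $S_0$ with
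$$\|\tau_g\|\le3\sqrt\lambda\,\Gamma/\epsilon,\qquad\max_{g'\in\mathcal G}|\langle\tau_g-\Xi g,g'\rangle|\le b.$$
Such vectors exist with probability $1-O(1/n)$. Indeed, the vector with entries $\mathbb I\{i\in S_0\}(\Xi g)_i/p_i$ qualifies, by Hoeffding's inequality, $\|g'\|_\infty\le1$, and a union bound over pairs. Finding a qualifying vector does not require knowing the $p_i$.

Another application of Hoeffding's inequality gives $\max_g|\langle\tau_g,L-f\rangle|\le b$. Require the same of $\hat f$. Then $|\langle\tau_g,\Delta\rangle|\le2b$. Since $\Delta\in2R\,\mathrm{conv}\,\mathcal G$, it follows that $|\langle\Xi g,\Delta\rangle|\le(2+2R)b$ for every $g$. Using the convex representation once more gives $\Delta^\top\Xi\Delta\lesssim b$. ∎

Let $\varphi$ be the standard normal density. Let $\psi(x)$ be $x$ clipped to $[-\sigma/2,\sigma/2]$ and divided by $\mathbb P(|N(0,1)|\le\sigma/2)$. Then $\psi$ is odd, $|\psi|\le\sigma$, and $\int x\psi\varphi=1$.

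**Lemma A.2 (Coins to Gaussians).** Given $L_i$, draw $G_i$ from the density $\varphi(x)\{1+(L_i-\hat f_i)\psi(x)/\sigma\}$. For fixed $\hat f_i$, the variable $\xi_i=G_i-\Delta_i/\sigma$ is centered, and
$$\mathrm{KL}\big(\xi_i\,\|\,N(0,1)\big)\lesssim\Delta_i^4+n^{-2}.$$

*Proof.* With $\eta=\Delta_i/\sigma$, the marginal density of $G_i$ is $\varphi(1+\eta\psi)$, which has mean $\eta$. Its $\chi^2$ divergence from $N(\eta,1)$ is
$$\int\big(1+\eta\psi(x)-e^{\eta x-\eta^2/2}\big)^2e^{-\eta x+\eta^2/2}\varphi(x)\,dx .$$
Taylor's theorem gives $|e^{\eta x-\eta^2/2}-1-\eta x|\lesssim\eta^2(1+x^2)e^{|x|}$. The Gaussian tail bound and Cauchy–Schwarz give $\int(\psi-x)^2e^{|x|}\varphi\lesssim e^{-\sigma^2/16}=n^{-2}$. Finally, $\mathrm{KL}\le\chi^2$. ∎

**Stage 3 is well defined.** Write $\Sigma=\Phi^\top\Phi$, define $\Sigma_S$ and $\Sigma_T$ likewise, and put $\Omega=(\Sigma_S+\lambda I)^{-1}$.

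The vectors $(\Sigma+\lambda I)^{-1/2}\phi_i$ have squared norm at most $1/\lambda$, and their outer products sum to at most $I$. Matrix Bernstein therefore gives, with probability $1-O(1/n)$,
$$\Sigma_S+\lambda I\succeq\tfrac\epsilon6(\Sigma+\lambda I),\tag{2}$$
and also $\Sigma_T\preceq C(q+\ell/\lambda)(\Sigma+\lambda I)$. Hence
$$\|W\|^2\le\|\Omega^{1/2}\Sigma_T\Omega^{1/2}\|\lesssim q+\ell/\lambda .$$
The derivatives $\varrho'$ and $\varrho''$ are bounded on $[\epsilon,1-\epsilon]$. So $\|B\|^2\lesssim q\ell+1/C_0$, and our choice of constants makes $\|B\|\le1$.

**The latent vector is nearly Gaussian.** Condition on the folds, on $S_0,S,T$, and on the pilot. Then
$$U=\varrho(\hat f_T)+\mathrm{diag}(\varrho'(\hat f_T))W\Delta_S+\big[\,B,\ (I-BB^\top)^{1/2}\big]\binom{\xi}{\zeta}.$$
The last matrix has orthonormal rows, and the noise is centered. By (1), Lemma A.2 and Taylor's theorem,
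$$\mathrm{KL}\big(U\,\|\,N(\varrho(f_T),I)\big)\lesssim\|\Delta_T-W\Delta_S\|^2+\sum_{j\in T}\Delta_j^4+\sigma^2\sum_{i\in S}\|W_{\cdot i}\|^2(\Delta_i^4+n^{-2}).\tag{3}$$

Work on the event where (2) and Lemma A.1 hold. This event does not involve the thinning that defines $T$, so we may average the right side of (3) over that thinning. We have $\mathbb E\Sigma_T\preceq q\Sigma$, and (2) gives
$$\Omega\Sigma\Omega\preceq(6/\epsilon)\Omega\preceq\frac6{\epsilon\lambda}I .$$
Thus $\mathbb E\|W_{\cdot i}\|^2\lesssim q/\lambda$, and the last two terms of (3) have mean $\lesssim qh\ell^2$.

For the first term, Lemma A.1 gives
$$\Delta_T-W\Delta_S=\lambda\Phi_T\Omega u+e_T-We_S .$$
The three summands have mean squared norms at most constant multiples of
$$q\lambda\|u\|^2,\qquad q\|e\|^2,\qquad q\,e_S^\top\Phi_S\Omega\Phi_S^\top e_S\le q\|e\|^2 .$$
So the right side of (3) has mean $\lesssim qD_n$.

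By the inequalities of Pinsker and Jensen, we may replace the $C_j$ with independent $\mathrm{Bernoulli}(\vartheta(f_j))$ coins at a total variation cost $\lesssim\sqrt{qD_n}+1/n$. This holds jointly with the covariates, $T$, and the treatments and outcomes in the third fold, since the coins do not use those treatments and outcomes.

**The ideal coins give a trial.** Now remove the conditioning on the covariates.

If $f=\mu$, each record is listed with probability $q/3$ and receives a $\mathrm{Bernoulli}(\mu(X))$ label. If $f=\pi$, it is listed with probability $(q/3)\,\pi(X)\,\epsilon/(2\pi(X))=q\epsilon/6$, independently of $(X,Y^1)$.

In both cases the listed pairs are iid from $Q_P$ given their number. That number is binomial with mean at least $8m$, so it is below $m$ with probability at most $e^{-3m}$. ∎

### A.2 A prior and its posterior

Take a $(k,t)$-configuration with $k\le n$ and $\Lambda=t\sqrt k$ such that $m\Lambda/(n\ell^2)\to\infty$. Since $m\le n$, we have $\Lambda/\ell^2\to\infty$.

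Identify functions with their values at $x_1,\dots,x_k$. By Carathéodory's theorem we may assume that $H$ takes at most $k^2+1$ values. Put $J=\Lambda\ell^2$ and $r_0=\min(R,\frac12-\epsilon,\frac14)$. In the anchored case, reduce $r_0$ so that $r_0\le r$.

Let $c_H=\min(1,\sqrt2\Lambda/\|H\|)$. Define a symmetric measure $\rho$ as follows. A value of $H$ with probability $p$ contributes mass $Jp/(2c_H^2)$ at each of the two functions $\pm r_0c_HH/(2J)$.

Since $\mathbb E\|H\|^2\le2\Lambda^2$, the total mass of $\rho$ is at most $2J$. Every $u$ in its support has
$$\|u\|^2\le\ell^{-4},\qquad\|u\|_\infty\le1/J .$$
With $\mathbf C=\int uu^\top d\rho$ and $v=r_0^2t^2/(4J)$,
$$vI\preceq\mathbf C\preceq2vI,\qquad kv\asymp\Lambda/\ell^2,\qquad kv^2\le\ell^{-4}.\tag{4}$$
Put $M=mk/n$. Our hypothesis says that $Mv\to\infty$.

Let $u_1,u_2,\dots$ be a Poisson process with intensity $\rho$, and let $\theta=\sum_ru_r$. The prior is the law of $\theta$ conditioned on two events: there are at most $4J$ points, and $\max_{j\le k}|\theta_j|\le\ell^{-5/4}$. Both have probability $1-o(1)$. The second follows from Bernstein's inequality, because $v\le1/J\le\ell^{-4}$ for large $n$.

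Under this prior $\theta\in2r_0\mathcal H$, so $(1+\theta)/2\in\mathcal F$. Put $g=\mathbf C^{-1}\theta$.

**Lemma A.3.** Fix sites $j_1,\dots,j_N\in\{1,\dots,k\}$, each occurring at most $\ell$ times. Given $\theta$, observe independent signs $s_i$ with means $\theta_{j_i}$. Let $\bar s_j$ be the sum of the signs at site $j$.

Let $w\in\mathbb R^k$ be conditionally independent of $\theta$ given the signs, with $\|w\|_1+\|w\|^2=O(M)$. Then, uniformly over the sites and the rule for $w$,
$$\sum_jw_j(g_j-\bar s_j)=o_P(M),\qquad\sum_jw_j(\theta_jg_j-1)=o_P(M).$$

*Proof.* Write $\tilde u=(u_{j_i})_{i\le N}$, define $\tilde\theta$ likewise, and let $\tilde{\mathbf C}=\int\tilde u\tilde u^\top d\rho$. The bounds above give
$$\|\tilde u\|^2\le\ell^{-3},\quad\|\tilde{\mathbf C}\|\le2\ell v,\quad\|\tilde{\mathbf C}\|_F^2\le4\ell^{-2},\quad\int\|\tilde u\|_3^3\,d\rho\le2\ell^{-3}.\tag{5}$$

*Step 1: the signs are nearly uniform.* Let $\mathcal A$ be the event that the two conditions defining the prior hold, that $|\langle\tilde\theta,\tilde u\rangle|\le1$ throughout the support of $\rho$, and that $\tilde\theta^\top\tilde{\mathbf C}\tilde\theta\le1/\ell$.

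By (5), Bernstein's inequality with a union bound over the support, and Markov's inequality, $\mathbb P(\mathcal A)=1-o(1)$. We may therefore condition the prior on $\mathcal A$.

Let $\theta^*$ be an independent copy of $\theta$, with expectations taken under the unconditioned Poisson law. The $\chi^2$ divergence of the signs from the uniform law satisfies
$$\mathbb P(\mathcal A)^2(1+\chi^2)\le\mathbb E\big[\mathbb I_{\mathcal A}\,e^{\langle\tilde\theta,\tilde\theta^*\rangle}\big]=\mathbb E\Big[\mathbb I_{\mathcal A}\exp\!\int(\cosh\langle\tilde\theta,\tilde u\rangle-1)\,d\rho\Big]\le e^{1/\ell}.$$
So the signs are within $o(1)$ of uniform in total variation.

*Step 2: the posterior is nearly Poisson.* Let $\mathcal L(u)=\prod_i(1+s_i\tilde u_i)$. Define a second joint law $\tilde{\mathbb P}$ under which the signs are uniform and, given them, the $u_r$ form a Poisson process with intensity $\mathcal L\,d\rho$.

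On $\mathcal A$, the log density of the true joint law with respect to $\tilde{\mathbb P}$ is $T_1+T_2+o(1)$, where
$$T_1=\int(\mathcal L-1)\,d\rho,\qquad T_2=\sum_i\log(1+s_i\tilde\theta_i)-\sum_r\log\mathcal L(u_r).$$
For uniform signs, $T_1$ has mean zero and variance at most
$$\iint(\cosh\langle\tilde u,\tilde u'\rangle-1)\,d\rho\,d\rho\le\|\tilde{\mathbf C}\|_F^2 .$$
By Step 1, $T_1=o_P(1)$ under the true law as well.

Expanding the logarithms gives
$$T_2=-\frac12\sum_{r\ne r'}\langle\tilde u_r,\tilde u_{r'}\rangle+\frac13\sum_is_i\tilde\theta_i^3+O\Big(\|\tilde\theta\|_4^4+\sum_r\|\tilde u_r\|_3^3\Big).$$
Under the Poisson law, the first sum has second moment $2\|\tilde{\mathbf C}\|_F^2$. Also
$$\mathbb E\|\tilde\theta\|_4^4=3\sum_i\tilde{\mathbf C}_{ii}^2+\int\|\tilde u\|_4^4\,d\rho .$$
Given $\theta$, the second sum has mean $\|\tilde\theta\|_4^4$ and variance at most $\|\tilde\theta\|_6^6$. So (5) gives $T_2=o_P(1)$.

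The log likelihood ratio thus tends to zero in probability, and the two joint laws are within $o(1)$ in total variation. It suffices to prove the lemma under $\tilde{\mathbb P}$.

*Step 3: the posterior mean, at every site.* Under $\tilde{\mathbb P}$,
$$\bar g_j:=\tilde{\mathbb E}[g_j\mid s]=\sum_Ic_{j,I}\prod_{i\in I}s_i,\qquad c_{j,I}=\int(\mathbf C^{-1}u)_j\prod_{i\in I}\tilde u_i\,d\rho .$$
Terms of even degree vanish by symmetry, and the terms of degree one sum to $\bar s_j$. In degree $a\ge3$,
$$\sum_{|I|=a}c_{j,I}^2\le\frac1{a!}\iint(\mathbf C^{-1}u)_j(\mathbf C^{-1}u')_j\,\langle\tilde u,\tilde u'\rangle^a\,d\rho\,d\rho .$$
The kernel $\langle\tilde u,\tilde u'\rangle$ has operator norm at most $2\ell v$ on $L_2(\rho)$. By Schur's inequality, entrywise multiplication by a positive semidefinite kernel multiplies the norm by at most that kernel's largest diagonal entry. Moreover $\int(\mathbf C^{-1}u)_j^2\,d\rho\le1/v$. Therefore
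$$\sum_{|I|=a}c_{j,I}^2\le2\ell\cdot\ell^{-3(a-1)}/a! .$$
Hypercontractivity with $p=2\ell$ gives $\|\bar g_j-\bar s_j\|_{L_p}\lesssim1/\ell$.

Apply Markov's inequality to these moments, and Hoeffding's inequality to $\log\mathcal L(u)=\langle s,\tilde u\rangle+O(\ell^{-3})$. Union bounds show that, with probability $1-o(1)$,
$$\max_j|\bar g_j-\bar s_j|\le\ell^{-1/2},\qquad\max_u|\mathcal L(u)-1|\le\ell^{-1/2}.\tag{6}$$

*Step 4: the two sums.* Condition on $w$ and on signs satisfying (6). The covariance of $\theta$ is at most $2\mathbf C$. Hence $\langle w,g-\bar s\rangle$ has mean $O(M\ell^{-1/2})$ and variance $O(M/v)=o(M^2)$. This proves the first claim.

For the second, write $\theta=\bar\theta+\theta^\circ$ and $g=\bar g+g^\circ$, with bars denoting conditional means. Then
$$\theta_jg_j=\theta_j\bar g_j+\bar\theta_jg_j^\circ+\theta_j^\circ g_j^\circ .$$
We sum each term against $w_j$.

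- The first sum is $o_P(M)$. Indeed $|\bar g_j|\le2\ell$, and by Step 2, $\|\theta\|_\infty\le\ell^{-5/4}$ with probability $1-o(1)$.
- The second is centered with variance $O(M/v)$, since $\|\bar\theta\|_\infty\le4$.
- The third is a quadratic form in a compensated Poisson integral. Its matrix $F$ is the symmetric part of $\mathrm{diag}(w)\mathbf C^{-1}$. By (6) and Cauchy–Schwarz, its mean is $\int u^\top Fu\,\mathcal L\,d\rho=\sum_jw_j+O(M\ell^{-1/2})$. Its variance is $\lesssim v^2\|F\|_F^2+\int(u^\top Fu)^2d\rho\lesssim\|w\|^2/v=o(M^2)$.

This proves the second claim. ∎

### A.3 Proof of Theorem 4.1 (lower bound)

**The random law.** Fix $\eta>0$, and let $\kappa\le1/2$ be a small constant chosen below. Draw $\theta$ and $\theta'$ independently from the prior, and set
$$\pi=(1+\theta)/2,\qquad\mu=(1+\theta')/2,\qquad Y^0=0 .$$

Move each $x_j$, $j\ge1$, by drawing its first coordinate uniformly from a short nearby interval. Choose these intervals disjoint and excluding the first coordinate of $x_0$. By continuity they can be chosen so that the nuisance values change by at most $n^{-2}$. Ignoring that change costs $o(1)$ in total variation. We call the moved point *cell $j$*.

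Draw $\omega_j$ independently and uniformly from $\{\kappa,1\}$. Put $I_j=\mathbb I\{\omega_j=\kappa\}$ and $\bar n=2n+\sum_j\omega_j\le3n$. Give cell $j$ probability $\omega_j/\bar n$, and give $x_0$ the rest.

We may give the emulator a $\mathrm{Poisson}(\bar n)$ sample, which has at least $n$ records with probability $1-o(1)$. The cell counts $N_j$ are then independent $\mathrm{Poisson}(\omega_j)$, and $\max_jN_j\le\ell$ with probability $1-o(1)$. The records at $x_0$ carry no information.

**The test.** Let $c_j$ count the output pairs whose feature vector is exactly that of cell $j$. With $g=\mathbf C^{-1}\theta$ and $g'=\mathbf C^{-1}\theta'$, put
$$a_j(y)=\tfrac34+\tfrac12g_j-(2y-1)g_j'.$$
Let $\mathcal S$ be the sum of $I_ja_j(y)$ over all output pairs that lie in a cell, where $j$ is the pair's cell and $y$ its label. For $c=1/30$, consider the event
$$\mathcal E=\Big\{\sum_jc_j^2\le M/\eta,\quad\mathcal S\le-c\kappa M\Big\}.$$

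**A real trial passes.** For trial data, $\mathbb E\sum_jc_j^2\le M$. Given the law, $\mathcal S$ has mean
$$\frac{m\kappa}{\bar n}\sum_jI_j\big(\tfrac34+\tfrac12g_j-\theta_j'g_j'\big).$$
Under the unconditioned Poisson law, $\mathbb Eg_j=0$ and $\mathbb E\theta'_jg'_j=1$. Given the $I_j$, both $\sum_jI_jg_j$ and $\sum_jI_j\theta_j'g_j'$ have variance $O(k/v)=o(k^2)$, by the calculation in Step 4.

The displayed sum is therefore $-k/8+o_P(k)$, and the conditional mean is at most $-(1-o_P(1))\kappa M/24$. The conditional variance is $O_P(M/v)=o_P(M^2)$. Thus $\mathcal E$ has probability at least $1-\eta-o(1)$.

**An emulator fails.** The location of an unobserved cell cannot be guessed, so almost surely $c_j=0$ whenever $N_j=0$.

Work on the event $\sum_jc_j^2\le M/\eta$, which also bounds $\sum_jc_j$. Apply Lemma A.3 to $\theta$ with the signs $2A-1$, conditioning on $\omega$ and the counts. Apply it to $\theta'$ with the signs $2Y-1$ of the treated records, conditioning also on the treatments. Up to an error $o_P(M)$ in $\mathcal S$, we may replace $g_j$ and $g'_j$ by the corresponding sign sums $\bar s_j$ and $\bar s_j'$.

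After this replacement, there are three cases for $a_j(y)$.

- If $N_j=1$ and the record is untreated, it equals $\frac34-\frac12>0$.
- If $N_j=1$ and the record is treated, it is at least $\frac34+\frac12-1>0$.
- If $N_j\ge2$, it is at least $-2N_j$.

Hence, whichever records and labels the emulator chooses,
$$\mathcal S\ge-2\sum_{j:N_j\ge2}I_jN_jc_j-o_P(M).\tag{7}$$

Given the data and the output, Bayes' rule gives $\mathbb P(I_j=1)\le e\kappa^{N_j}$. Also $N\kappa^N\le2\kappa^2$ for $N\ge2$. So twice the sum in (7) has conditional mean at most $4e\kappa^2M/\eta$.

By Markov's inequality, $\mathcal E$ has probability at most $8e\kappa/(c\eta)+o(1)$. This is at most $\eta+o(1)$ when $\kappa$ is small enough.

The total variation distance, averaged over the random law, is therefore at least $1-2\eta-o(1)$ for every emulator. Since $\eta$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 4.2 (distorting the law of $V$ does not help)

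Keep the construction above, with two changes. Set $\mu=f^\circ+\theta'/2$. Also draw a third independent copy $\theta''$, and within cell $j$ let $Z=z_j$ with probability $(1+\theta_j'')/2$ and $Z=z^\circ$ otherwise. Then
$$\nu_j=\nu_0+\tfrac14\theta'_j+\tfrac9{40}\theta_j''+\tfrac14\theta_j'\theta_j'',\qquad\nu_0=\tfrac{11}{40}.$$
With $g''=\mathbf C^{-1}\theta''$, use
$$\gamma_j=-\tfrac14g_j+\tfrac12g_j'+\tfrac38g_j'',\qquad a_j(y)=(y-\nu_j)\big(\tfrac7{20}-\gamma_j\big)-\tfrac1{100}.$$
In $\mathcal E$, take $c=1/(700\beta)$ and replace $M/\eta$ by $\beta^2M/\eta$.

Under any $Q\in\mathcal Q_\beta(P)$, the mean of $a_j(y)$ in cell $j$ is $-1/100$. So the conditional mean of $\mathcal S$ is at most $-(1-o_P(1))\kappa M/(600\beta)$. Its conditional variance is $O_P(M/v)$, and $\mathbb E\sum_jc_j^2\le\beta^2M$. Such data pass the test with probability at least $1-\eta-o(1)$, however $Q$ depends on $P$.

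For an emulator, apply Lemma A.3 three times:

- to $\theta''$, with the signs recording whether $Z=z_j$;
- to $\theta$, with the treatments at $z_j$;
- to $\theta'$, with the treated outcomes at $z_j$.

Treatments and outcomes at $z^\circ$ carry no information.

Expand $a_j(y)$. The lemma replaces the linear terms in $g,g',g''$ by sign sums, and it replaces $\theta_j'g_j'$ and $\theta''_jg''_j$ by 1.

Every other term involving $g$, $g'$ or $g''$ has an extra factor from a different copy of the prior. That factor is at most $\ell^{-5/4}$ and can be absorbed into $w$. Since sign sums are at most $\ell$, these terms contribute $o_P(M)$. So does the term $\frac7{20}(\nu_j-\nu_0)$.

Thus we may replace $a_j(y)$ by
$$(y-\nu_0)\big(\tfrac7{20}-\bar\gamma_j\big)+\tfrac{67}{320}-\tfrac1{100},\qquad\bar\gamma_j=-\tfrac14\bar s_j+\tfrac12\bar s_j'+\tfrac38\bar s_j''.\tag{8}$$
If $N_j=1$, then $(\bar s_j,\bar s_j',\bar s_j'')$ is $(0,0,-1)$, $(-1,0,1)$, $(1,1,1)$ or $(1,-1,1)$. In each case $\frac7{20}-\bar\gamma_j\in\{1-\nu_0,-\nu_0\}$. So (8) is at least
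$$-\nu_0(1-\nu_0)+\tfrac{67}{320}-\tfrac1{100}=0 .$$
If $N_j\ge2$, then (8) is at least $-2N_j$. This gives (7), and the proof ends as before. ∎

### A.5 Proof of Corollary 5.1 (the three settings)

Constants may now depend on $K$, on the degree of the polynomial bounding $d$, and in (c) on $d$. Restricting the model can only increase $m^*$, and $m^*\le m^*_\beta\le n$. It therefore suffices to bound $h_n$, $\Gamma_n$, $\Lambda_n$ and $\Lambda_n^\circ$.

A feature representation of $\mathcal D$ extends to $\mathcal H$ by convexity. Taking $\Phi=I$ always gives $\Gamma_n\le\sqrt n$.

**Lasso and trees: complexity.** In both cases $h_n\lesssim\ell$, by counting coordinates or trees on $n$ points. For (a), the features $x/\sqrt d$ give $\Gamma_n\le\sqrt d$.

For (b), sort the points along each coordinate and use the indicators of dyadic intervals of ranks as features. Each point has $O(d\ell)$ nonzero features, and each threshold indicator is a sum of $O(\ell)$ of them. A tree is a signed sum of at most $2^K$ products of $K$ such indicators. Tensor products of the features give $\Gamma_n\lesssim(\sqrt d\,\ell)^K$.

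**Lasso and trees: configuration.** Treat (a) as $K=1$. Let $b$ be the largest power of two not exceeding $\min\{(d-1)/K,\,n^{1/K}\}$. Choose $K$ disjoint blocks of $b$ coordinates, avoiding the first coordinate.

Take the $k=b^K$ points that have a row of a $b\times b$ Hadamard matrix in each block and zeros elsewhere. Let $x_0=0$.

In (a), let $H$ be a uniformly chosen coordinate of the block. In (b), choose one coordinate uniformly from each block. Let $H$ be the product, over the chosen coordinates, of
$$\tfrac12\{\mathrm{sign}(x_l-\tfrac12)+\mathrm{sign}(x_l+\tfrac12)\}.$$
This is an average of depth-$K$ trees. In both cases $H(x_0)=0$ and the second-moment matrix is $I$. Hence $\Lambda_n\gtrsim\sqrt{\min(d^K,n)}$.

For an anchored configuration, take the blocks among the first $d_Z-1$ coordinates of $Z$, and let $z^\circ=(0,\dots,0,-1)$. Use $f^\circ=\frac12+\frac9{20}x_d$ in (a), and $f^\circ=\frac12-\frac9{20}\mathbb I\{x_d\le-\frac12\}$ in (b).

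**Networks: complexity.** Write $\tilde x=(x,1)$ and $g_\alpha(x)=(\alpha^\top\tilde x)_+$. On $n$ points there are $O(n^{d+1})$ activation patterns. The map $\alpha\mapsto g_\alpha$ is linear on each corresponding polytope of parameters, and these polytopes have polynomially many vertices in total. Hence $h_n\lesssim\ell$.

To bound $\Gamma_n$, homogeneity lets us take $\|\alpha\|_\infty=1$. Draw an iid sequence from the $n$ points. For dyadic $s\le2n^{1/d}$, partition each face of the parameter cube by a grid of side $2/s$ and by the activation pattern on the first $s$ draws. These partitions are nested, and level $s$ has $O(s^d)$ cells.

By a union bound over pairs of patterns, we can fix the draws so that any two parameters in a level-$s$ cell disagree in activation on $O(n\ell/s)$ points. At such a point, $|\alpha^\top\tilde x|\lesssim1/s$ throughout the cell.

Let $\alpha_s$ be a representative of the level-$s$ cell of $\alpha$, and let $\chi_s$ be its activation pattern. Then
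$$g_\alpha=(\alpha^\top\tilde x)\chi_1+\sum_s(\alpha^\top\tilde x)(\chi_{2s}-\chi_s)+e_\alpha,\qquad\|e_\alpha\|^2\lesssim\ell\,n^{1-3/d}.$$
The term indexed by $s$ is a combination, with bounded coefficients, of the $d+2$ vectors
$$(\alpha_{2s}^\top\tilde x)(\chi_{2s}-\chi_s),\qquad s^{-1}\tilde x_l(\chi_{2s}-\chi_s)\quad(l\le d+1).$$
These depend only on the level-$2s$ cell, and each has squared norm $O(n\ell/s^3)$.

Use as features all these vectors, the $O(1)$ vectors $\tilde x_l\chi_1$, and the coordinate vectors scaled by $(\ell n^{1-3/d})^{1/2}$. Every $g_\alpha$ then has a coefficient vector of squared norm $O(\ell)$. The average squared row norm is $O(\ell^2n^{(1-3/d)_+})$.

At least half of the rows have squared norm at most twice the average. Keep those points, repeat the construction on the others, and take the direct sum of the $O(\ell)$ representations. This gives
$$\Gamma_n\lesssim\ell^2\,n^{(\frac12-\frac3{2d})_+}.$$

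**Networks: configuration.** Let
$$\Psi(y)=\sum_{l=0}^{d+2}(-1)^l\binom{d+2}l(y-l)_+ .$$
This is a $d$-th finite difference of a hat function. It is supported on $[0,d+2]$, and its moments of order less than $d$ vanish. Its autocorrelation $\Upsilon$ is compactly supported, has the same vanishing moments, and has $\Upsilon(0)>0$.

Let $w$ have independent coordinates with smooth densities, supported on $[\frac18,\frac14]$ for $w_d$ and on $[0,\frac1{32d}]$ for the others. Let $b$ be uniform on $[-\frac1{16},\frac12]$. For $s\le1/(16(d+2))$, put
$$H(x)=2^{-(d+2)}\,s\,\Psi\big((w^\top x-b)/s\big)\in\mathcal H .$$
This function is continuous and vanishes on the face $x_d=-1$, where we place $x_0$.

For $x,x'\in[0,1]^d$, integrating over $b$ gives
$$\mathbb E[H(x)H(x')]=c_d\,s^3\,\mathbb E\,\Upsilon\big(w^\top(x-x')/s\big).$$
The density of $w^\top(x-x')$ has $d$-th derivative $O(\|x-x'\|_\infty^{-d-1})$. By Taylor's theorem and the vanishing moments, the last expectation is $O\big((s/\|x-x'\|_\infty)^{d+1}\big)$.

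Take a grid in $[0,1]^d$ with spacing $Cs$, for a large constant $C$. In each row of the second-moment matrix, the absolute off-diagonal entries then sum to at most one third of the diagonal entry. This is a configuration with $t^2\asymp s^3$ and $k\asymp s^{-d}$. Choosing $k\asymp n$ with $k\le n$ gives
$$\Lambda_n\gtrsim n^{\frac12-\frac3{2d}} .$$
The configuration is anchored by $z^\circ=(0,\dots,0,-1)$ and $f^\circ=\frac12-\frac9{20}(-x_d)_+$.

Substituting these bounds into Theorems 3.1, 4.1 and 4.2 proves the corollary. ∎
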